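\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{proposition}[claim]{Proposition}
\newtheorem{definition}[claim]{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[claim]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\Var{{\rm Var}}
\def\md{\mathrm{d}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\bq{\bar q}
\def\bm{\mathbf{m}}
\def\bC{\mathbf{C}}
\def\hx{\widehat{x}}
\def\hu{\widehat{u}}
\def\hy{\widehat{y}}
\def\hV{\widehat{V}}
\def\Mmmse{{\sf M\text{-}mmse}}
\def\Smmse{{\sf S\text{-}mmse}}
\def\Loss{{\sf Loss}}
\def\mseAMP{{\sf mse_{AMP}}}

\title{Sparse PCA Down to the Critical Density:\\ Sharp Rates and a Finite-size Formula}
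\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a rank-one matrix with a Bernoulli factor in Wigner noise. Above a critical density, Deshpande and Montanari gave a single-letter formula for the optimal error in the limit of large dimension $n$, and showed that Approximate Message Passing (AMP) reaches it in the limit of many iterations $t$. We find the exact uniform rates of both limits: they are $n^{-1/6}$ and $t^{-1/2}$. We then remove the $n^{-1/6}$ error. Up to $o(n^{-1/6})$, the loss of the Bayes estimator is distributed as the single-letter formula evaluated at an explicit \emph{random} signal-to-noise ratio. At the critical point, the loss fluctuates as the cube root of a Gaussian, and the mutual information has a correction of order $n^{1/3}$. The analysis extends to critical points of any order for bounded non-negative priors.
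\end{abstract}

\section{Introduction}
Let $x\in\reals^n$ have independent ${\sf Ber}(\eps)$ coordinates. We wish to recover $X=xx^\sT$ from the \emph{spiked Wigner} observation
\begin{align}
Y_\lambda=\sqrt{\frac{\lambda}{n}}\,xx^\sT+Z,\label{eq:model}
\end{align}
where $Z$ is symmetric, independent of $x$, and has independent $\normal(0,1)$ entries on and above the diagonal. The loss of the Bayes estimator and its mean are
\begin{align*}
\Loss(\lambda,n)\equiv\frac1{n^2}\|X-\E\{X|Y_\lambda\}\|_F^2,\qquad
\Mmmse(\lambda,n)\equiv\E\,\Loss(\lambda,n).
\end{align*}
Their asymptotics are expressed through the scalar channel
\begin{align}
\xi=yX_0+\sqrt y\,N,\label{eq:scalar}
\end{align}
with $X_0$ distributed as $x_1$ and $N\sim\normal(0,1)$ independent. Write $m=\E\{X_0|\xi\}$ and $\Smmse(X_0,y)=\E(X_0-m)^2$. When $\eps$ exceeds a critical density $\eps_*$, the equation
\begin{align}
y=\lambda\big(\eps-\Smmse(X_0,y)\big)\label{eq:fp}
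\end{align}
has a single solution $y_*=y_*(\lambda)$ for each $\lambda>0$. In this regime Deshpande and Montanari \cite{DM} showed that $\Mmmse(\lambda,n)$ tends to
\begin{align*}
\Mmmse(\lambda)\equiv\eps^2-q_*^2,\qquad q_*\equiv y_*/\lambda .
\end{align*}
They also showed that $\mseAMP(\lambda,t)$, the large-$n$ error of AMP after $t$ steps, tends to the same value as $t\to\infty$.

We make both statements quantitative on the closed range $\eps\ge\eps_*$, and we compute the leading error of the formula. At $\eps=\eps_*$ the solution of \eqref{eq:fp} is still unique, but it is degenerate at exactly one value $\lambda=\lambda_c$. Fix any $0<\lambda_1<\lambda_c<\lambda_2<\infty$ and let $\cK=[\eps_*,1]\times[\lambda_1,\lambda_2]$. Throughout, $G\sim\normal(0,1)$.

\begin{theorem}\label{thm:intro}
Let $\kappa=q_*^{-1}\Var(2X_0m-m^2)^{1/2}$, evaluated at $y=y_*$. Uniformly over $(\eps,\lambda)\in\cK$,
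\begin{align*}
\Mmmse(\lambda,n)=\E\,\Mmmse\big(\lambda e^{\kappa G/\sqrt n}\big)+o(n^{-1/6}).
\end{align*}
Moreover,
\begin{align}
\sup_{\cK}|\Mmmse(\lambda,n)-\Mmmse(\lambda)|&=\Theta(n^{-1/6}),\label{eq:raten}\\
\sup_{\cK}|\mseAMP(\lambda,t)-\Mmmse(\lambda)|&=\Theta(t^{-1/2}).\label{eq:ratet}
\end{align}
\end{theorem}

\begin{remark}
The corrected formula is still single-letter, since it involves only the channel \eqref{eq:scalar} and one more Gaussian variable. Theorem \ref{thm:main} shows that it describes the whole law of the loss.
\end{remark}
\begin{remark}
As in \cite{DM}, our statement on AMP takes $n\to\infty$ first. Comparing the two rates suggests that about $n^{1/3}$ iterations are needed to reach the scale $n^{-1/6}$. We do not prove this, and we do not treat the Wishart model.
\end{remark}

\subsection*{Background and Motivation}
Lesieur, Krzakala and Zdeborov\'a \cite{LKZ} mapped the phase diagram of \eqref{eq:model} by the cavity method. It has a line of first-order transitions at low density, which ends at $(\eps_*,\lambda_c)$. The limiting mutual information was then established for general priors in \cite{KXZ,BDM,LM}, together with the limiting error outside a countable set of $\lambda$.

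Two finite-size results are closest to ours. El Alaoui and Krzakala \cite{EK} determine the mutual information $I(X;Y_\lambda)$ up to $O(\sqrt n\log n)$ at every $\lambda$. El Alaoui, Krzakala and Jordan \cite{EKJ} compute its constant-order term, and obtain optimal rates for the overlap, wherever the limiting mutual information is twice differentiable. At $(\eps_*,\lambda_c)$ this hypothesis fails and their correction is infinite. The coefficient of its pole \cite[Eq.~(13)]{EKJ} is proportional to the variance that defines $\kappa$.

The uniform accuracy of the formula of \cite{DM} is thus decided near a point that these results do not resolve. The difficulty there is that the relevant variations of the log-likelihood have size $n^{1/3}$, well below the scale $\sqrt n$ given by concentration of measure.

\subsection*{Other related work}
The exponent $1/6$ and the cube root of a Gaussian occur in the random-field Curie--Weiss model \cite{AP}. Random-field criticality was predicted on physical grounds for similar endpoints in constrained glasses \cite{FP,BCTT}. We prove it for \eqref{eq:model}, where the posterior has quenched pair interactions and does not reduce to a one-dimensional integral. The critical Sherrington--Kirkpatrick model \cite{DH} is a different problem, in which the limiting overlap is zero. Another line of work shows that AMP is optimal among low-degree polynomials, up to $o(1)$ errors \cite{MW,FJSW}.

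Our proof borrows three tools: Guerra's interpolation in the form of \cite{KXZ}, its version at fixed overlap with the signal from \cite{EK}, and Talagrand's cavity interpolation \cite{Tal}. We compensate the interpolation by an independent Gaussian variable, in the spirit of \cite{GT}. This variable acts on the same scale as the effect we study, and a main step is to remove it again.

\subsection*{Organization}
Section \ref{sec:results} recalls AMP and states the full results, including a scaling theorem for general priors. Section \ref{sec:proof} deduces the Bernoulli case from that theorem, which is proved in Section \ref{sec:scaling}.

\section{Algorithm and main results}\label{sec:results}
We set up the notation for an arbitrary law $P$ of $X_0$ on $[0,1]$. Let $\rho=\E X_0^2$ and $v=\Var(X_0|\xi)$, and define
\begin{gather*}
g(y)=\E m^2=\rho-\Smmse(X_0,y),\qquad
\varsigma(y)^2=\Var(2X_0m-m^2)=\Var(m^2)+4\E m^2v,\\
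\ell(y)=\log\int e^{\sigma\xi-y\sigma^2/2}P(\md\sigma),\qquad
\Phi(q)=\E\,\ell(\lambda q)-\frac{\lambda q^2}4 .
\end{gather*}
We use the identities $(\E\ell)'=g/2$ and $g'=\E v^2$ \cite{GSV,GWSV}. In particular $\Phi'(q)=\lambda(g(\lambda q)-q)/2$.

\subsection{Approximate Message Passing and state evolution}
Take $P={\sf Ber}(\eps)$. Let $\tau_0=0$ and $\tau_{t+1}=g(\lambda\tau_t)$. Put $f_0\equiv\eps$ and $f_t(a)=\E\{X_0|\sqrt\lambda\tau_tX_0+\sqrt{\tau_t}N=a\}$ for $t\ge1$. Starting from $x^0=\hx^{-1}=0$, Bayes-optimal AMP computes
\begin{align*}
\hx^t=f_t(x^t),\qquad x^{t+1}=\frac{Y_\lambda\hx^t}{\sqrt n}-\Big(\frac1n\sum_if_t'(x^t_i)\Big)\hx^{t-1}.
\end{align*}
We need one known fact about it \cite[Section III-A]{DM}, \cite{JM}: for fixed $\eps,\lambda,t$, almost surely
\begin{align}
\mseAMP(\lambda,t)\equiv\lim_{n\to\infty}n^{-2}\|\hx^t(\hx^t)^\sT-X\|_F^2=\eps^2-\tau_{t+1}^2.\label{eq:SE}
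\end{align}

\subsection{Main Result}
\begin{definition}[\cite{DM}]
The critical density $\eps_*$ is the infimum of those $\eps_0>0$ for which \eqref{eq:fp} has exactly one solution whenever $\eps\in(\eps_0,1]$ and $\lambda>0$.
\end{definition}
Equation \eqref{eq:fp} reads $\Lambda(y)=\lambda$, where $\Lambda(y)\equiv y/g(y)$. Proposition \ref{prop:scalar} shows that, at $\eps=\eps_*$, the derivative $\Lambda'$ has exactly one zero $y_c$, and $g'''(y_c)<0$. Set
\begin{align*}
\lambda_c=\Lambda(y_c),\qquad q_c=g(y_c),\qquad \kappa_c=\frac{\varsigma(y_c)}{q_c},\qquad
A=\frac{2q_c}{\lambda_c}\Big(\frac{6q_c}{|g'''(y_c)|}\Big)^{1/3}.
\end{align*}
We write $W_1$ for the Wasserstein distance between the laws of two random variables. Cube roots are real.

\begin{theorem}\label{thm:main}
In Model \eqref{eq:model} the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{\cK}W_1\Big(\Loss(\lambda,n),\,\Mmmse\big(\lambda e^{\kappa G/\sqrt n}\big)\Big)=o(n^{-1/6})$.
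\item[(b)] Let $\eps=\eps_*$ and $a\in\reals$. Then, in $W_1$,
\begin{align*}
n^{1/6}\big(\Loss(\lambda_ce^{a/\sqrt n},n)-\Mmmse(\lambda_c)\big)\longrightarrow-A\,(a+\kappa_cG)^{1/3}.
\end{align*}
At $\lambda=\lambda_c$ the mutual information satisfies
\begin{align*}
I(X;Y_{\lambda_c})=n\Big(\frac{\lambda_c\eps_*^2}4-\Phi(q_c)\Big)-\frac{3\lambda_cA}{16}\,\E|\kappa_cG|^{4/3}\,n^{1/3}+o(n^{1/3}).
\end{align*}
\item[(c)] The rates \eqref{eq:raten} and \eqref{eq:ratet} hold.
\end{enumerate}
\end{theorem}
Parts (a) and (c) contain Theorem \ref{thm:intro}.

\subsection{General priors}
Now let the coordinates of $x$ have any law $P$ on $[0,1]$. All parameters may depend on $n$.

\begin{definition}\label{def:crit}
Consider a sequence $(P,\lambda,\bq,\delta)$ with $n^{-1/6}\le\delta\to0$. Put
\begin{align*}
S=\sqrt n\,\delta,\qquad V_n(u)=\frac nS\big(\Phi(\bq+\delta u)-\Phi(\bq)\big)\quad\text{for }\bq+\delta u\in[0,1].
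\end{align*}
The sequence is \emph{critical} if:
\begin{enumerate}
\item[(i)] $\lambda\to\lambda_\infty\in(0,\infty)$, $\bq\to q_\infty\in(0,1)$, and $\lambda\varsigma(\lambda\bq)/2\to\omega>0$;
\item[(ii)] $V_n$ converges in $C^2_{\rm loc}(\reals)$ to a function $V$, and $V_n(u)\le C-cu^2$ on its whole domain, for constants $C,c>0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:scaling}
For a critical sequence, $V(u)+\omega Gu$ has an almost surely unique maximizer $\hu$, and
\begin{gather*}
\delta^{-1}\big(\Loss(\lambda,n)-\rho^2+\bq^2\big)\longrightarrow-2q_\infty\hu\quad\text{in }W_1,\\
I(X;Y_\lambda)=n\big(\lambda\rho^2/4-\Phi(\bq)\big)-S\,\E\max_u\{V(u)+\omega Gu\}+o(S).
\end{gather*}
The same holds along subsequences of $n$.
\end{theorem}

\begin{remark}
Suppose $P$ and $\lambda$ are fixed and $\Phi$ has a unique maximizer $\bq$, of order $2k\ge4$. Theorem \ref{thm:scaling} applies with $\delta=n^{-1/(4k-2)}$, and $\hu$ is a multiple of $G^{1/(2k-1)}$. The theorem does not require $V$ to be concave.
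\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We combine Theorem \ref{thm:scaling} with two propositions. The first shows that the Bernoulli fixed point is at worst cubically degenerate. The second controls the loss away from degenerate points. Constants $C,c>0$ do not depend on $n$ and may change between lines.

\begin{proposition}\label{prop:scalar}
Let $P={\sf Ber}(\eps)$. Then $0<\eps_*\le1/2$. For $\eps\in[\eps_*,1]$, the map $\Lambda$ is an increasing bijection of $[0,\infty)$. If $\Lambda'(y)=0$, then $\eps<1/2$, $\Lambda''(y)=0$ and $\Lambda'''(y)=-yg'''(y)/g(y)^2>0$. For $\eps=\eps_*$ there is exactly one such $y$. Finally, uniformly over $\eps\in[\eps_*,1]$ and $y,y'$ in a bounded subset of $[0,\infty)$,
\begin{align}
|\Lambda(y')-\Lambda(y)|\ge c\big(\Lambda'(y)|y'-y|+|y'-y|^3\big).\label{eq:growth}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:apriori}
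Let $P$ be a law on $[0,1]$, and let $(\lambda,\bq)$ range over a compact subset of $(0,\infty)\times(0,1]$. Suppose that, for some $B\ge0$ and $d\in(0,1]$,
\begin{align}
n\Phi(q)\le n\Phi(\bq)+B-nd(q-\bq)^2\qquad\text{for all }q\in[0,1].\label{eq:coercive}
\end{align}
Then $\E|\Loss(\lambda,n)-\rho^2+\bq^2|\le C\big((B+d^{-1}+\log n)/(nd)\big)^{1/2}$.
\end{proposition}

We first derive Theorem \ref{thm:main}, and prove the propositions afterwards.

\emph{Part (a).} Let $\delta=n^{-1/6}$. It suffices to show that any sequence of points of $\cK$, indexed by any subsequence of $n$, has a further subsequence on which the distance is $o(\delta)$. We may assume that the points converge. Put $\bq=q_*$, $d=\Lambda'(y_*)$, $\widehat\lambda=\lambda e^{\kappa G/\sqrt n}$ and $\hy=y_*(\widehat\lambda)$. Since $2\Phi'(q)=g(\lambda q)(\lambda-\Lambda(\lambda q))$ and $g\ge\eps_*^2$, inequality \eqref{eq:growth} gives
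\begin{align}
\Phi(q)\le\Phi(q_*)-cd(q-q_*)^2-c(q-q_*)^4.\label{eq:quartic}
\end{align}
Also $\Mmmse(\widehat\lambda)=\eps^2-g(\hy)^2$, where $g$ is bounded and Lipschitz. Applying \eqref{eq:growth} when $|G|\le\sqrt n$, and boundedness otherwise, we get
\begin{align}
|\Mmmse(\widehat\lambda)-\Mmmse(\lambda)|\le C\min\Big\{\frac{|G|}{d\sqrt n},\ \delta|G|^{1/3}\Big\}.\label{eq:holder}
\end{align}
If $d/\delta^2\to\infty$, then Proposition \ref{prop:apriori} with $B=0$ and \eqref{eq:holder} show that both variables in (a) are within $o(\delta)$ of $\Mmmse(\lambda)$ in $L^1$.

Otherwise we may assume $d=O(\delta^2)$. From $0\le\Lambda'(y_*\pm\delta)=d\pm\delta\Lambda''(y_*)+O(\delta^2)$ we get $\Lambda''(y_*)=O(\delta)$. At the limit point $\Lambda'=0$, so $\Lambda'''>0$ and $\eps<1/2$ there. Along a subsequence,
\begin{align*}
\Pi_n(u)\equiv\sqrt n\big(\Lambda(y_*+\lambda\delta u)-\lambda\big)
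\end{align*}
therefore converges in $C^1_{\rm loc}$ to a strictly increasing cubic polynomial $\Pi$. Hence $V_n'\to-q_\infty\Pi/2$ in $C^1_{\rm loc}$. By \eqref{eq:quartic} we have $V_n(u)\le-cu^4$, and $\omega>0$ because $\E m^2v>0$ at the limit point. So the sequence is critical, with $\hu=\Pi^{-1}(2\omega G/q_\infty)$.

On the other hand, $\sqrt n(\widehat\lambda-\lambda)\to2\omega G/q_\infty$. Thus $(\hy-y_*)/(\lambda\delta)=\Pi_n^{-1}(\sqrt n(\widehat\lambda-\lambda))\to\hu$, and
\begin{align*}
\delta^{-1}\big(\Mmmse(\widehat\lambda)-\Mmmse(\lambda)\big)\longrightarrow-2q_\infty\hu .
\end{align*}
By \eqref{eq:holder} this convergence holds in $L^1$. Theorem \ref{thm:scaling} gives the same limit for the loss, which proves (a).

\emph{Part (b).} At $\eps_*$ we have $\Lambda(y)-\lambda_c\sim\lambda_c|g'''(y_c)|(y-y_c)^3/(6q_c)$. Consequently $\Mmmse(\lambda_ce^r)-\Mmmse(\lambda_c)\sim-Ar^{1/3}$ as $r\to0$, and the first claim follows from (a). For the second, apply Theorem \ref{thm:scaling} with $V(u)=-\lambda_c^4|g'''(y_c)|u^4/48$ and $\omega=\lambda_c\kappa_cq_c/2$. Here $2q_c\hu=A(\kappa_cG)^{1/3}$, and the maximum equals $3\omega G\hu/4$.

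\emph{Part (c).} The upper bound in \eqref{eq:raten} follows from (a) and \eqref{eq:holder}. By (b), at $\eps_*$ and $\lambda=\lambda_ce^{a/\sqrt n}$,
\begin{align*}
n^{1/6}\big(\Mmmse(\lambda,n)-\Mmmse(\lambda)\big)\longrightarrow A\big(a^{1/3}-\E(a+\kappa_cG)^{1/3}\big).
\end{align*}
The expectation is smooth in $a$ while $a^{1/3}$ is not. The limit is therefore nonzero for some $a$, which gives the lower bound.

Next, $\tau_t$ increases to $q_*$. The gaps $h_t=q_*-\tau_t$ satisfy
\begin{align*}
h_t-h_{t+1}=\lambda^{-1}g(\lambda\tau_t)\big(\lambda-\Lambda(\lambda\tau_t)\big)\ge ch_t^3
\end{align*}
uniformly on $\cK$. Hence $h_{t+1}^{-2}\ge h_t^{-2}+2c$ as long as the gaps are positive, and $h_t\le Ct^{-1/2}$. At $(\eps_*,\lambda_c)$ we also have $h_t>0$ and $h_t-h_{t+1}\le Ch_t^3$. There $h_t^{-2}$ has bounded increments, so $h_t\ge ct^{-1/2}$. Together with \eqref{eq:SE} this proves \eqref{eq:ratet}. \hfill\qedsymbol

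\subsection{Proof of Proposition \ref{prop:scalar}}
For $\eps\in(0,1)$ and $y>0$, put $L_0=\log(\eps/(1-\eps))$. The log-odds $L=\log(m/(1-m))$ has law $\eps\normal(L_0+y/2,y)+(1-\eps)\normal(L_0-y/2,y)$. Its density is
\begin{align}
2\sqrt{\eps(1-\eps)}\,e^{-y/8}\cosh(L/2)\,\frac{e^{-(L-L_0)^2/(2y)}}{\sqrt{2\pi y}},\label{eq:density}
\end{align}
and $v=m(1-m)=(2\cosh(L/2))^{-2}$.

\begin{lemma}\label{lem:inflection}
If $\eps\in(0,1)$, $y>0$ and $g''(y)=0$, then $g'''(y)<0$. In particular $g''$ has at most one zero in $(0,\infty)$.
\end{lemma}
\begin{proof}
Realize the noise in \eqref{eq:scalar} as a Brownian motion in $y$. Then $m$ is a martingale with quadratic variation $v^2\md y$. By It\^o's formula, $a_j=\E v^j$ satisfies $a_j'=\binom j2a_j-j(2j-1)a_{j+1}$. Thus $g'=a_2$, $g''=a_2-6a_3$ and $g'''=g''-18a_3+90a_4$. We must show that $a_3/a_2=1/6$ implies $a_4/a_2<1/30$.

Let $\varpi$ be the probability measure $2v\,\md L$ on $L>0$. Under $\varpi$ the variable $m$ is uniform on $(1/2,1)$, so $\int v\,\md\varpi=1/6$ and $\int v^2\md\varpi=1/30$. Symmetrizing \eqref{eq:density} gives $a_j/a_2=\int v^{j-2}r\,\md\varpi$, where
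\begin{align*}
r(L)\propto e^{-L^2/(2y)}\frac{\cosh(\theta L)}{\cosh(L/2)},\qquad\theta=\frac{|L_0|}y,\qquad\int r\,\md\varpi=1 .
\end{align*}
Now
\begin{align*}
\frac{(\log r)'(L)}L=-\frac1y+\int_{1/2}^\theta\Big(\frac{\tanh(bL)}L+\frac b{\cosh^2(bL)}\Big)\md b .
\end{align*}
This is negative if $\theta\le1/2$, and strictly decreasing in $L$ otherwise. So $r$ is strictly unimodal.

By assumption, $r-1$ is orthogonal in $L^2(\varpi)$ to $1$ and to the strictly monotone function $v$. It therefore changes sign at least twice, and unimodality forces the pattern $-,+,-$. Let $v_1,v_2$ be the values of $v$ at the two sign changes. Then
\begin{align*}
\frac{a_4}{a_2}-\frac1{30}=\int(v-v_1)(v-v_2)(r-1)\,\md\varpi<0 .
\end{align*}
Every zero of $g''$ is thus a strict downcrossing, so there is at most one.
\end{proof}

The function $\Lambda$ is continuous, vanishes at $0$ and tends to infinity. So \eqref{eq:fp} is uniquely solvable for all $\lambda$ if and only if $\Lambda$ is strictly increasing. Write $\Lambda'=T/g^2$ with $T=g-yg'$. From $v\le1/4$ and \eqref{eq:density},
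\begin{align}
\E v\le\tfrac12\sqrt{\eps(1-\eps)}\,e^{-y/8},\qquad
T(y)\ge\eps-\tfrac12\sqrt{\eps(1-\eps)}\,(1+y/4)e^{-y/8}.\label{eq:T}
\end{align}
Hence $T>0$ for $\eps\ge1/2$, and $\eps_*\le1/2$. For small $\eps$, \eqref{eq:T} gives $\Lambda(4\log(1/\eps))\le8\eps^{-1}\log(1/\eps)$. On the other hand $g(1)=\eps\E\{m|X_0=1\}\le\eps\E\{e^L|X_0=1\}=e\eps^2/(1-\eps)$, so $\Lambda(1)\ge c\eps^{-2}$. Thus $\Lambda$ is not monotone for small $\eps$, and $\eps_*>0$.

Let $\eps\ge\eps_*$. Then $T\ge0$, by continuity in the case $\eps=\eps_*$. Since $T(0)=\eps^2$, any zero of $T$ is positive and satisfies $0=T'=-yg''$. By Lemma \ref{lem:inflection} there is at most one zero, and there $T''=-yg'''>0$. This proves strict monotonicity and the claims on $\Lambda''$ and $\Lambda'''$. If $T$ had no zero at $\eps_*$, then \eqref{eq:T} and continuity would give $T>0$ for all nearby $\eps$. This would contradict the definition of $\eps_*$.

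It remains to prove \eqref{eq:growth}. The derivatives of $g$ are linear combinations of the $a_j$, so they are jointly continuous in $(\eps,y)$. By compactness, $\Lambda'+|\Lambda'''|\ge c$ on the range considered. Let $h=|y'-y|$. We integrate $\Lambda'=|\Lambda'|$ between $y$ and $y'$, replace it by its quadratic Taylor polynomial, and use the equivalence of norms on quadratic polynomials. This yields
\begin{align*}
|\Lambda(y')-\Lambda(y)|\ge c\big(\Lambda'(y)h+|\Lambda'''(y)|h^3\big)-Ch^4 .
\end{align*}
Inequality \eqref{eq:growth} follows for $h$ below a fixed constant, and then for larger $h$ by monotonicity. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:apriori}}
From here on we work in the \emph{modified model} in which $Z_{ii}\sim\normal(0,2)$. The symbols $\Loss$ and $I(X;Y_\lambda)$ still refer to \eqref{eq:model}, and Lemma \ref{lem:diag} connects the two models.

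Let $R(\sigma,\sigma')=\sigma\cdot\sigma'/n$ and $U(\sigma)=\sigma^\sT Z\sigma/(2\sqrt n)$, so that $\E U(\sigma)U(\sigma')=nR(\sigma,\sigma')^2/2$. Let $z\sim\normal(0,I_n)$ be independent of $(x,Z)$. For $s\in[0,\lambda]$, $q\in[0,1]$ and $h=(\lambda-s)q$, define
\begin{align*}
H_s^q(\sigma)&=\sqrt s\,U(\sigma)+\frac{ns}2R(\sigma,x)^2-\frac{ns}4R(\sigma,\sigma)^2
+\sqrt h\,z\cdot\sigma+h\,x\cdot\sigma-\frac h2\|\sigma\|^2-\frac{n(\lambda-s)q^2}4,\\
F_s(q)&=\log\int e^{H_s^q(\sigma)}P^{\otimes n}(\md\sigma).
\end{align*}
The same $z$ is used for all $q$. The Gibbs measure $\<\cdot\>_{s,q}$ of $H_s^q$ is the posterior of $x$ given the matrix at signal-to-noise ratio $s$ and the side information $\sqrt h\,x+z$. We call it \emph{system $q$}.

Let $\sigma^1,\sigma^2,\dots$ be independent samples from this measure. Put $\sigma^0=x$ and $R_{ab}=R(\sigma^a,\sigma^b)\in[0,1]$. By Bayes' rule, the sequence $(\sigma^a)_{a\ge0}$ is exchangeable under $\E\<\cdot\>_{s,q}$. We write
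\begin{align*}
e_s(q)^2=\E\<(R_{01}-q)^2\>_{s,q}.
\end{align*}
At $s=\lambda$ nothing depends on $q$, and we write $H_\lambda$, $F$ and $\<\cdot\>$. At $s=0$ we have $F_0(q)=\sum_i\ell_i(\lambda q)-n\lambda q^2/4$, where $\ell_i$ is the copy of $\ell$ built from $(x_i,z_i)$. Thus $\E F_0(q)=n\Phi(q)$.

\begin{lemma}\label{lem:diag}
We have $I(X;Y_\lambda)=n\lambda\rho^2/4-\E F+O(1)$. The two models can be coupled so that, for any $Q=Q(x,Z)\in[0,1]$,
\begin{align*}
\E|\Loss(\lambda,n)-\rho^2+Q^2|\le C\big(n^{-1}+\E\<(R_{01}-Q)^2+(R_{12}-Q)^2\>\big)^{1/2}.
\end{align*}
\end{lemma}
\begin{proof}
Model \eqref{eq:model} is equivalent to the modified model together with observations $\sqrt{\lambda/(2n)}\,x_i^2+N_i$, where the $N_i$ are independent standard normals. These add at most $\lambda/4$ to the mutual information. In the modified model that information is $\E H_\lambda(x)-\E F=n\lambda\rho^2/4-\E F+O(1)$.

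The extra observations add a term $H^+(\sigma)$ to $H_\lambda$. Given $(x,Z)$, it is Gaussian with bounded mean and variance. Let $\<\cdot\>^+$ be the resulting posterior. For any $f(x,Z,\sigma^1,\sigma^2)\ge0$, Jensen's inequality gives
\begin{align*}
\E\<f\>^+\le\E\big\<fe^{H^+(\sigma^1)+H^+(\sigma^2)-H^+(\sigma^3)-H^+(\sigma^4)}\big\>\le C\,\E\<f\>.
\end{align*}
It remains to note that $\Loss=R_{00}^2-2\<R_{01}^2\>^++\<R_{12}^2\>^+$ and $\E|R_{00}-\rho|\le n^{-1/2}$.
\end{proof}

In the next lemma $q$ is part of the configuration. For two configurations $(\sigma,q)$ and $(\sigma',q')$, put
\begin{align*}
\Delta=R(\sigma,\sigma')-\sqrt{qq'} .
\end{align*}

\begin{lemma}\label{lem:interp}
Let $\Gamma\sim\normal(0,1)$ be independent of everything else. Let $\nu_1,\dots,\nu_J$ be finite nonzero measures on $[0,1]^n\times[0,1]$, possibly depending on $x$. For $0\le s_1\le s\le\lambda$ set
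\begin{align*}
\Psi_j(s)=\log\int\exp\Big(H_s^q(\sigma)+\sqrt{n(s-s_1)/2}\;\Gamma q\Big)\,\nu_j(\md\sigma,\md q).
\end{align*}
Let $\<\cdot\>_j$ be the corresponding Gibbs measures and $\<\cdot\>_{jl}$ their products. If $f\in C^2(\reals^J)$ has bounded first and second derivatives, then for $s_1<s<\lambda$
\begin{align*}
\frac{\md}{\md s}\E f(\Psi)=n\sum_j\E\Big\{\partial_jf(\Psi)\Big(\frac12\<(R(\sigma,x)-q)^2\>_j-\frac14\<\Delta^2\>_{jj}\Big)\Big\}
+\frac n4\sum_{j,l}\E\big\{\partial_j\partial_lf(\Psi)\<\Delta^2\>_{jl}\big\}.
\end{align*}
\end{lemma}
\begin{proof}
Given $x$, the exponent is a Gaussian process. The $s$-derivative of its covariance is $nR^2/2-n\sqrt{qq'}R+nqq'/2=n\Delta^2/2$. The $s$-derivative of its mean is $\frac n2(R(\sigma,x)-q)^2-\frac n4(R(\sigma,\sigma)-q)^2$. Gaussian integration by parts gives the formula, since the diagonal covariance term cancels the second part of the mean.
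\end{proof}

Take $J=1$, let $f$ be the identity, and let $\nu_1$ be $P^{\otimes n}$ with $q$ fixed. By exchangeability we recover the sum rule of \cite{KXZ}:
\begin{align}
\E F_s(q)=n\Phi(q)+\frac n4\int_0^se_{s'}(q)^2\,\md s'.\label{eq:sumrule}
\end{align}
Next, let $[r]=\lfloor nr\rfloor/n$, and let $\mu$ be the image of $P^{\otimes n}$ under $\sigma\mapsto(\sigma,[R(\sigma,x)])$. Under $\mu$, the variable $q$ takes at most $n+1$ values and $|R(\sigma,x)-q|\le1/n$. For a continuous function $\chi$, apply the lemma to $e^{\chi(q)}\mu$ with $s_1=0$. The derivative is at most $1/(2n)$, and by Jensen's inequality the term in $\Gamma$ can only increase $\E\Psi_1(\lambda)$. Hence
\begin{align}
\E F+\E\<\chi([R_{01}])\>\le\E\log\int e^{H_\lambda+\chi(q)}\md\mu\le\E\max_{q\in[0,1]}\{F_0(q)+\chi(q)\}+C\log n.\label{eq:FP}
\end{align}

Let $\bar F_0=F_0-\E F_0$. As a function of $\sqrt q\in[0,1]$, each $\ell_i(\lambda q)$ has first and second derivatives bounded by $C(1+z_i^2)$. By independence, the corresponding derivatives of $\bar F_0$ have $L^4$ norm $O(\sqrt n)$. Using $\sup|f'|\le\int_0^1(|f'|+|f''|)$, we obtain a random variable $\Xi$ with $\E\Xi^4\le C$ such that
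\begin{align}
|\bar F_0(q)-\bar F_0(q')|\le\sqrt n\,\Xi\,|q-q'|\qquad\text{whenever }\max(q,q')\ge\bq/2.\label{eq:Xi}
\end{align}
Now choose $\chi(q)=nd(q-\bq)^2/2$. By \eqref{eq:coercive} and \eqref{eq:Xi}, the maximum in \eqref{eq:FP} is at most $F_0(\bq)+B+\Xi^2/(2d)$. Since $\E F\ge n\Phi(\bq)$ by \eqref{eq:sumrule}, we conclude that
\begin{align}
|\E F-n\Phi(\bq)|+nd\,\E\<(R_{01}-\bq)^2\>\le C(B+d^{-1}+\log n).\label{eq:apriori}
\end{align}
Lemma \ref{lem:diag} with $Q=\bq$ finishes the proof. \hfill\qedsymbol

\section{Proof of Theorem \ref{thm:scaling}}\label{sec:scaling}
Fix a critical sequence and put $u(q)=(q-\bq)/\delta$. For a bounded Lipschitz function $\varphi$ on $\reals$, let $\mu^\varphi=e^{S\varphi(u(q))}\mu$ and
\begin{align*}
M(\varphi)=\E\max_u\{V(u)+\omega Gu+\varphi(u)\}.
\end{align*}
The theorem rests on two matching bounds.

\begin{proposition}\label{prop:lower}
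$\E F\ge n\Phi(\bq)+SM(0)-o(S)$.
\end{proposition}
\begin{proposition}\label{prop:upper}
$\E\log\int e^{H_\lambda}\md\mu^\varphi\le n\Phi(\bq)+SM(\varphi)+o(S)$.
\end{proposition}

With $\varphi=0$, these bounds and Lemma \ref{lem:diag} give the formula for the mutual information.

The function $b\mapsto\max_u\{V(u)+bu\}$ is convex, hence differentiable almost everywhere. So $\hu$ is almost surely unique. By dominated convergence, $a\mapsto M(a\varphi)$ then has derivative $\E\varphi(\hu)$ at $0$. The two propositions and the first inequality in \eqref{eq:FP} show that, for every real $a$,
\begin{align*}
\limsup_n\;a\,\E\<\varphi(u(R_{01}))\>\le M(a\varphi)-M(0).
\end{align*}
Divide by $|a|$ and let $a\to0$ from both sides. We find that $u(R_{01})$ converges in law to $\hu$.

Condition \eqref{eq:coercive} holds with $B=CS$ and $d=c/S$. Thus \eqref{eq:apriori} gives
\begin{align}
\E F=n\Phi(\bq)+O(S),\qquad e_\lambda(\bq)=O(\delta).\label{eq:crude}
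\end{align}
In particular $u(R_{01})$ is bounded in $L^2$, and it converges in $W_1$. Let $Q=\<R_{01}\>$. By Lemma \ref{lem:one}(iii) below, $R_{01}$ and $R_{12}$ are both within $o(\delta)$ of $Q$ in $L^2$. Lemma \ref{lem:diag} now yields
\begin{align*}
\Loss(\lambda,n)=\rho^2-Q^2+o(\delta)=\rho^2-\bq^2-2\bq\,\delta\,u(Q)+o(\delta)\qquad\text{in }L^1,
\end{align*}
which proves Theorem \ref{thm:scaling}. \hfill\qedsymbol

\medskip
To prove the propositions, we split the interpolation at
\begin{align*}
s_0=\lambda-\eta,\qquad\eta=S^{-1/2}.
\end{align*}
Call a deterministic sequence $q$ \emph{admissible} if $u(q)$ is bounded. Note that $V_n'=\sqrt n\,\Phi'$, $V_n''=S\Phi''$, $n^{-1/2}\le\delta^3$ and $S^{-1}\le\delta^2$. Every admissible $q$ therefore satisfies
\begin{align}
g(\lambda q)=q+O(\delta^3),\qquad\lambda g'(\lambda q)=1+O(\delta^2).\label{eq:marginal}
\end{align}

\subsection{Overlap estimates}
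\begin{lemma}\label{lem:one}
For admissible $q$:
\begin{enumerate}
\item[(i)] $n\int_0^\lambda e_s(q)^2\md s=O(S)$;
\item[(ii)] $n\int_0^{s_0}e_s(q)^2\md s=o(S)$;
\item[(iii)] for $s\in[\lambda/2,\lambda]$,
\begin{align*}
\E\<(R_{01}-R_{12})^2\>_{s,q}=\E\<(R_{01}-R_{02})^2\>_{s,q}\le C\big(e_s(q)\,n^{-1/2}\log n+n^{-2}\big).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:sumrule} and \eqref{eq:crude}.

For (ii), condition on $z$ and absorb the side information in $H_{s_0}^q$ into the product measure $P^{\otimes n}$. The derivation of \eqref{eq:FP} did not use exchangeability. We may thus repeat it with $s_0$ in place of $\lambda$, with $\chi=0$, and with a fresh Gaussian vector $z'$. It gives $\E F_{s_0}(q)\le\E\max_{p\in[0,1]}\widetilde F(p)+C\log n$, where
\begin{align*}
\widetilde F(p)=\sum_i\log\int e^{\sigma(\sqrt{\eta q}\,z_i+\sqrt{s_0p}\,z_i'+\lambda rx_i)-\lambda r\sigma^2/2}P(\md\sigma)-\frac n4(s_0p^2+\eta q^2),\qquad r=\frac{s_0p+\eta q}\lambda .
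\end{align*}
The mean is $\E\widetilde F(p)=n\Phi(r)-n\eta s_0(p-q)^2/(4\lambda)$. The functions $V_n$ are uniformly bounded above and locally uniformly Lipschitz, so $n\Phi(r)\le n\Phi(q)+C\sqrt n|p-q|$. The bound \eqref{eq:Xi} holds for $\widetilde F-\E\widetilde F$, with the same proof. Therefore
\begin{align*}
\E F_{s_0}(q)-n\Phi(q)\le\E\max_{b\ge0}\{(C+\Xi)\sqrt n\,b-cn\eta b^2\}+C\log n\le C(\eta^{-1}+\log n)=o(S).
\end{align*}
Now apply \eqref{eq:sumrule}.

For (iii), the equality is exchangeability. Let $f(r)=\log\frac{r+1/n}{q+1/n}$. For $r,r'\in[0,1]$ we have $|f(r)|\le C|r-q|\log n$ and
\begin{align*}
(r-r')^2\le2(f(r)-f(r'))(r^2-r'^2)+n^{-2}.
\end{align*}
The latter is clear if $\max(r,r')\le1/n$, and follows from the mean value theorem otherwise. Integration by parts in $U(x)$ gives
\begin{align*}
\frac{n\sqrt s}4\,\E\big\<(f(R_{01})-f(R_{02}))(R_{01}^2-R_{02}^2)\big\>_{s,q}=\E\big\{U(x)\<f(R_{01})\>_{s,q}\big\}\le C\sqrt n\,e_s(q)\log n,
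\end{align*}
which proves (iii).
\end{proof}

We also need the overlap between two different systems. They share the noise $z$, so their samples are not exchangeable with $x$.

\begin{lemma}\label{lem:two}
Let $q,q'$ be admissible, and draw $\sigma,\sigma'$ independently from systems $q,q'$ at time $s$. Then
$\int_0^\lambda\E\<\Delta^2\>\,\md s=o(\delta^2)$.
\end{lemma}
\begin{proof}
Assume $q\le q'$. Let $r=\sqrt{qq'}$ and $\bar e^2=e_s(q)^2+e_s(r)^2+e_s(q')^2$. By Lemma \ref{lem:one}(i),
\begin{align}
\int_0^\lambda\bar e^2\,\md s=O(\delta^4),\qquad\int_0^\lambda\bar e\,\md s=O(\delta^2).\label{eq:ebar}
\end{align}
Let $\bm,\bm'$ and $\bC,\bC'$ be the mean vectors and covariance matrices of the two systems. Put $D=\|\bm-\bm'\|^2/n$.

\emph{Step 1: a first bound on $D$.} Consider two systems $p\le p'$ whose side noises have coordinatewise correlation $\sqrt{p/p'}$, instead of being equal. The side information of the first is then a multiple of that of the second, plus independent noise. So a sample from the second system has the same joint law with the data of the first as $x$ does. The normalized inner product of the two means is therefore within $e_s(p)$ of $p$ in $L^2$. Their normalized squared norms are within $e_s(p)$ of $p$ and within $e_s(p')$ of $p'$. Hence their normalized squared distance is within $C(e_s(p)+e_s(p'))$ of $p'-p$.

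Introduce an auxiliary system $r$ whose side noise has correlation $\sqrt{q/r}=\sqrt{r/q'}$ with $z$. The previous paragraph applies to both pairs $(q,r)$ and $(r,q')$. By the triangle inequality,
\begin{align}
D\le C\delta+D_1,\qquad\text{where }\E D_1^2\le C\bar e^2.\label{eq:D}
\end{align}

\emph{Step 2: reduction to $D$.} We have $2\<\Delta\>=\|\bm\|^2/n+\|\bm'\|^2/n-2r-D$ and $q+q'-2r=O(\delta^2)$. Thus
\begin{align}
\|2\<\Delta\>+D\|_{L^2}\le C(\bar e+\delta^2).\label{eq:DeltaD}
\end{align}
The Gibbs variance of $n\Delta$ is ${\rm tr}(\bC\bC')+\bm^\sT\bC'\bm+\bm'^\sT\bC\bm'$. The same identity within system $q$ gives $\E\{\|\bC\|_F^2+2\bm^\sT\bC\bm\}\le n^2\bar e^2$. Moreover
\begin{align*}
\bm'^\sT\bC\bm'\le2\bm^\sT\bC\bm+2nD\|\bC\|_F\le2\bm^\sT\bC\bm+\|\bC\|_F^2+n^2D^2,
\end{align*}
and likewise with the two systems exchanged. It follows that
\begin{align}
\E\<\Delta^2\>\le C(\E D^2+\bar e^2+\delta^4)\le C(\delta^2+\bar e^2).\label{eq:Delta2}
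\end{align}

\emph{Step 3: a cavity equation.} Let $R^-$ denote the overlap with its $n$-th summand deleted. For $\theta\in[0,1]$ and $p\in\{q,q'\}$, replace the terms of $H_s^p$ that contain $\sigma_n$ by
\begin{align*}
&\sigma_n\Big(\sqrt{\theta s/n}\sum_{i<n}Z_{in}\sigma_i+\sqrt{(\lambda-\theta s)p}\,z_n\Big)
+\sigma_nx_n\big(\theta sR^-(\sigma,x)+(\lambda-\theta s)p\big)\\
&\quad-\frac{\sigma_n^2}2\big(\theta sR^-(\sigma,\sigma)+(\lambda-\theta s)p\big)
+\frac12\sqrt{\theta s/n}\,Z_{nn}\sigma_n^2+\frac{\theta s}{4n}(2x_n^2\sigma_n^2-\sigma_n^4).
\end{align*}
Write $\E_\theta$ for the expected Gibbs average over independent samples from the two resulting systems. The value $\theta=1$ gives back the original systems. If sample $a$ comes from system $p_a$, put $\Delta_{ab}=R^-_{ab}-\sqrt{p_ap_b}$ and $\Delta_{0a}=R^-_{0a}-p_a$. Call a pair of samples \emph{mixed} if they come from different systems.

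The $\theta$-derivative of the covariance between samples $a$ and $b$ is $s\sigma_n^a\sigma_n^b\Delta_{ab}+O(1/n)$. The derivative of the mean is $s\sigma^a_nx_n\Delta_{0a}-\frac s2(\sigma_n^a)^2\Delta_{aa}+O(1/n)$. As in Lemma \ref{lem:interp}, the terms $\Delta_{aa}$ cancel on integrating by parts. So, for a bounded function $f$ of $x$ and a fixed number of samples,
\begin{align}
\frac{\md}{\md\theta}\E_\theta f=s\sum_{0\le a<b}c_{ab}\,\E_\theta\{f\sigma_n^a\sigma_n^b\Delta_{ab}\}+O\Big(\frac{\E_\theta|f|}n\Big).\label{eq:cavity}
\end{align}
The sum involves at most two new samples from each system, and the $c_{ab}$ depend only on the numbers of samples.

By Gronwall's inequality, $\E_\theta f\le C\E_1f$ for $f\ge0$. With \eqref{eq:Delta2} this gives $\E_\theta\Delta_{ab}^2\le C(\delta^2+\bar e^2)$ for all $a\ne b$. Apply \eqref{eq:cavity} again, with the Cauchy--Schwarz inequality. For any bounded function $f$ of the last coordinates we get
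\begin{align}
\E_\theta\{f\Delta_{ab}\}=\E_0\{f\Delta_{ab}\}+O(\delta^2+\bar e^2)=\E_0f\cdot\E_1\Delta_{ab}+O(\delta^2+\bar e^2).\label{eq:factor}
\end{align}
The second equality holds because at $\theta=0$ the last coordinates are independent of the others. They then follow the scalar posteriors at $y=\lambda q$ and $y=\lambda q'$, built from the same $(x_n,z_n)$. Let $m,m'$ and $v,v'$ be the means and variances of these posteriors. Both $m-m'$ and $v-v'$ are $O(\delta)$ in $L^2$.

Put $\beta=\E\<\Delta\>$ and take $f=\sigma_n\sigma_n'$. By symmetry between coordinates, $\E_1f=r+\beta$. By \eqref{eq:marginal},
\begin{align*}
\E_0f=\E mm'=\tfrac12\big(g(\lambda q)+g(\lambda q')\big)+O(\delta^2)=r+O(\delta^2).
\end{align*}
Integrate \eqref{eq:cavity} over $\theta$ and insert \eqref{eq:factor}. Pairs that are not mixed, including those with $a=0$, have $\E_1\Delta_{ab}=O(\bar e+1/n)$. Mixed pairs have $\E_1\Delta_{ab}=\beta+O(1/n)$. The mixed terms arise from differentiating each of the two Gibbs averages once, so their total coefficient is
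\begin{align*}
s\,\E_0\{\sigma_n\sigma_n'(\sigma_n-\widetilde\sigma_n)(\sigma_n'-\widetilde\sigma_n')\}=s\,\E vv'=s/\lambda+O(\delta).
\end{align*}
Here $\widetilde\sigma,\widetilde\sigma'$ are new samples from the two systems, and we used \eqref{eq:marginal} with $g'=\E v^2$. Since $|\beta|\le C(\delta+\bar e)$ by \eqref{eq:Delta2}, we arrive at
\begin{align}
(1-s/\lambda)|\beta|\le C(\delta^2+\bar e).\label{eq:beta}
\end{align}

\emph{Step 4: integration.} For $s\le\lambda-\sqrt\delta$, \eqref{eq:DeltaD} and \eqref{eq:beta} give $\E D\le C\delta^{-1/2}(\delta^2+\bar e)$. Multiplying \eqref{eq:D} by $D$ gives $\E D^2\le C(\delta\,\E D+\bar e^2)$. By \eqref{eq:ebar} and the first bound in \eqref{eq:Delta2}, this range of $s$ contributes $O(\delta^{5/2})$. By the second bound in \eqref{eq:Delta2}, so does the remaining interval of length $\sqrt\delta$.
\end{proof}

\subsection{Fluctuations of free energy differences}
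Fix real numbers $u_1=0,u_2,\dots,u_J$, and set $q_j=\bq+\delta u_j$. Let $\widetilde\omega^2=\omega^2+\lambda_\infty/2$.

\begin{lemma}\label{lem:clt}
The process $\hV_n(u)=S^{-1}(F_0(\bq+\delta u)-F_0(\bq))$ converges in law, locally uniformly, to $V(u)+\widetilde\omega Gu$. For bounded Lipschitz $\varphi$,
\begin{align}
\E\max_u\{\hV_n(u)+\varphi(u)\}\longrightarrow\E\max_u\{V(u)+\widetilde\omega Gu+\varphi(u)\}.\label{eq:max0}
\end{align}
At time $s_0$ we have $\E F_{s_0}(\bq)=n\Phi(\bq)+o(S)$ and, in $W_1$,
\begin{align}
\mathbf D_n\equiv\Big(\frac{F_{s_0}(q_j)-F_{s_0}(\bq)}S\Big)_{j\le J}\longrightarrow\big(V(u_j)+\omega Gu_j\big)_{j\le J}.\label{eq:clt}
\end{align}
\end{lemma}
\begin{proof}
We first compute the variance of $\ell'(y)$, the derivative at fixed $(X_0,N)$. View $m$ as a function of $\xi$, so that $\partial_\xi m=v$. Direct differentiation gives
\begin{align*}
2\ell'(y)=m(X_0-m)+m^2+\zeta,\qquad\zeta=m(\xi/y-m)-v.
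\end{align*}
The first term is orthogonal to functions of $\xi$ and has variance $\E m^2v$. The density of $\xi$ has logarithmic derivative $m-\xi/y$, so $\E\{\zeta f(\xi)\}=\E\{mf'(\xi)\}$. Take $f=1$, $m^2$ and $\zeta$, and integrate by parts once more in the last case. This yields
\begin{align*}
\E\zeta=0,\qquad\E\zeta m^2=2\E m^2v,\qquad\E\zeta^2=\E v^2+\E m^2/y-\E m^2v .
\end{align*}
Therefore $4\Var\,\ell'(y)=\varsigma(y)^2+g'(y)+g(y)/y$. By \eqref{eq:marginal}, $\lambda^2\Var\,\ell'(\lambda\bq)\to\widetilde\omega^2$.

By Taylor expansion, $\hV_n(u)-V_n(u)=\lambda un^{-1/2}\sum_i(\ell_i'-\E\ell_i')(\lambda\bq)+O(\delta)$ in $L^2$. The summands have uniformly bounded fourth moments, so the central limit theorem gives finite-dimensional convergence. Inequality \eqref{eq:Xi} gives tightness and the bound $\hV_n(u)\le C-cu^2+\Xi|u|$. Since $\E\Xi^4\le C$, \eqref{eq:max0} follows.

The claim on $\E F_{s_0}(\bq)$ is Lemma \ref{lem:one}(ii). Let $\Gamma_0=\sqrt{s_0/2}\,\Gamma$ and $\mathbf u=(u_j)_{j\le J}$. Apply Lemma \ref{lem:interp} on $[0,s_0]$, with $s_1=0$, to the systems $q_j$ and a test function $f((\Psi_j-\Psi_1)_{j\le J}/S)$. The first-order terms integrate to $o(1)$ by Lemma \ref{lem:one}(ii). The second-order terms carry a factor $n/S^2=\delta^{-2}$, and integrate to $o(1)$ by Lemma \ref{lem:two}. Hence
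\begin{align*}
\E f(\mathbf D_n+\Gamma_0\mathbf u)\longrightarrow\E f\big((V(u_j)+\widetilde\omega Gu_j)_{j\le J}\big)
\end{align*}
whenever $f$ has bounded first and second derivatives. Take for $f$ sines and cosines of linear forms, and divide by the characteristic function of the independent Gaussian vector $\Gamma_0\mathbf u$. Since $\Var\,\Gamma_0\to\lambda_\infty/2$, this proves \eqref{eq:clt} in law. The choice $f(a)=(1+\|a\|^2)^{1/2}$ shows that $\mathbf D_n+\Gamma_0\mathbf u$ is uniformly integrable. So is $\mathbf D_n$, and the convergence holds in $W_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
Fix $\theta>0$. Apply Lemma \ref{lem:interp} on $[s_0,\lambda]$, with $s_1=s_0$, to the systems $q_j$ and
\begin{align*}
f(\Psi)=\theta S\log\sum_je^{\Psi_j/(\theta S)}.
\end{align*}
The second derivatives of $f$ are $O(1/(\theta S))$. By Lemma \ref{lem:two}, the second-order terms integrate to $o(S)$. The first derivatives lie in $[0,1]$, and in each system
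\begin{align*}
\tfrac12(R_{01}-q_j)^2-\tfrac14(R_{12}-q_j)^2\ge-\tfrac12(R_{01}-R_{12})^2 .
\end{align*}
By Lemma \ref{lem:one}(i) and (iii), the first-order terms integrate to at least $-C\sqrt S\log n$. Hence
\begin{align*}
\E f(\Psi(\lambda))\ge\E\max_jF_{s_0}(q_j)-o(S)=n\Phi(\bq)+S\,\E\max_j\{V(u_j)+\omega Gu_j\}-o(S),
\end{align*}
where the equality is Lemma \ref{lem:clt}. On the other hand $\Psi_j(\lambda)=F+\sqrt{n\eta/2}\,\Gamma q_j$, so
\begin{align*}
\E f(\Psi(\lambda))\le\E F+\theta S\log J+CS\sqrt\eta\max_j|u_j|.
\end{align*}
Let $n\to\infty$ and then $\theta\to0$. Finally let the set $\{u_j\}$ increase to a dense subset of $\reals$. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:upper}}
A direct use of \eqref{eq:FP} would give the bound with $\widetilde\omega$ in place of $\omega$. To remove the excess variance, we compare $\mu^\varphi$ with the systems $q_j$, for which Lemma \ref{lem:clt} gives the answer both with and without $\Gamma$.

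Let $K\ge1$ and take $\{u_j\}\subset[-K,K]$. Let $\nu$ be the sum over $j$ of the measures $e^{S\varphi(u_j)}P^{\otimes n}$ placed at $q=q_j$. For a measure $\nu'$ and $a\in\reals$, define
\begin{align*}
\cL(\nu',a)=\frac1S\Big(\E\log\int e^{H_{s_0}^q(\sigma)+aSu(q)}\,\nu'(\md\sigma,\md q)-n\Phi(\bq)\Big).
\end{align*}
This function is convex in $a$ and increasing in $\nu'$. Moreover $\cL(\nu,\cdot)$ is $K$-Lipschitz.

First apply Lemma \ref{lem:interp} to $\mu^\varphi$ on $[s_0,\lambda]$, with $s_1=s_0$. Arguing as for \eqref{eq:FP},
\begin{align}
\frac1S\Big(\E\log\int e^{H_\lambda}\md\mu^\varphi-n\Phi(\bq)\Big)\le\cL(\mu^\varphi,0)+o(1)\le\cL(\mu^\varphi+\nu,0)+o(1).\label{eq:up1}
\end{align}

Next apply it to the single measure $\mu^\varphi+\nu$ on $[0,s_0]$, with $s_1=0$. The Gibbs measure is a mixture of the systems $q_j$ and of a part on which $|R(\sigma,x)-q|\le1/n$. So the derivative is at most $1/(2n)+\frac n2\sum_je_s(q_j)^2$, which integrates to $o(S)$ by Lemma \ref{lem:one}(ii). At $s=s_0$ the term in $\Gamma$ equals $\Gamma_0Su(q)$, up to a centered term that does not depend on the configuration. At $s=0$ we bound the sum over at most $n+1+J$ values of $q$ by their number times the largest term, and use \eqref{eq:max0}. This gives
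\begin{align*}
\E\,\cL(\mu^\varphi+\nu,\Gamma_0)\le\E\max_u\{V(u)+\widetilde\omega Gu+\varphi(u)\}+o(1).
\end{align*}
By Lemma \ref{lem:clt},
\begin{align*}
\E\,\cL(\nu,\Gamma_0)=\E\max_j\{V(u_j)+\widetilde\omega Gu_j+\varphi(u_j)\}+o(1),\qquad\cL(\nu,0)\le M(\varphi)+o(1).
\end{align*}
Let $\gamma$ be the difference between the expected maxima over $u$ and over $j$ in the last two displays. The variable $\cL(\mu^\varphi+\nu,\Gamma_0)-\cL(\nu,\Gamma_0)$ is \emph{non-negative}, and its mean is at most $\gamma+o(1)$.

Now condition on the symmetric event $\mathcal E=\{|\Gamma_0|\le K^{-2}\}$, which has probability at least $cK^{-2}$. Convexity, non-negativity and the Lipschitz bound give
\begin{align*}
\cL(\mu^\varphi+\nu,0)&\le\E\{\cL(\mu^\varphi+\nu,\Gamma_0)\,|\,\mathcal E\}
\le\E\{\cL(\nu,\Gamma_0)\,|\,\mathcal E\}+CK^2\gamma+o(1)\\
&\le M(\varphi)+K^{-1}+CK^2\gamma+o(1),
\end{align*}
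where $C$ does not depend on $K$ or on $\{u_j\}$. Insert this in \eqref{eq:up1}. Let $n\to\infty$, and then let $\{u_j\}$ become dense in $[-K,K]$. Every maximizer of $V(u)+\widetilde\omega Gu+\varphi(u)$ satisfies $|u|\le C(1+|G|)$, and the maximum is at most $C(1+G^2)$. The limit of $\gamma$ is therefore at most $Ce^{-cK^2}$. Letting $K\to\infty$ completes the proof. \hfill\qedsymbol

\end{document}
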